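\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Do}{\Diamond_{o}}
\newcommand{\Di}{\Diamond_{i}}
\newcommand{\Bi}{\Box_{i}}
\newcommand{\To}{\Diamond_{o}^{\infty}}
\newcommand{\Ti}{\Diamond_{i}^{\infty}}
\newcommand{\cl}{\langle *\rangle}
\newcommand{\inte}{[*]}
\newcommand{\bind}{{\downarrow}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\f}{\varphi}
\newcommand{\Sp}{\mu\text{-}\mathsf{Sp}}
\newcommand{\mK}{\mu\text{-}\mathsf{K4}}
\newcommand{\head}[1]{\medskip\par\noindent\textbf{#1}\ }

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{definition}[thm]{Definition}
\newtheorem{exam}[thm]{Example}

\begin{document}
\title{Interpolation for the Topological Mu-Calculus:\\
splitting the Cantor derivative}
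\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The modal logic of the Cantor derivative and its $\mu$-calculus have Craig interpolation over $T_D$ spaces, but lose it over $T_0$ spaces and over arbitrary spaces. For these two classes we determine what must be added to restore it. Among local logics closed under the Booleans, the derivative and substitution, we identify the least one with Craig interpolation, the least extension of the topological $\mu$-calculus with Craig interpolation, and the least one with uniform interpolation. All three come from splitting the derivative along the specialization order. The third has the same expressive power as the topological $\mu$-calculus with the hybrid binder $\bind$. We show that it is decidable, and we give a complete Kozen-style axiomatization of its binder-free presentation.
\end{abstract}

\section{Introduction}

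Fixed points add a great deal of expressive power to modal logic while keeping most of its metatheory. The modal $\mu$-calculus is decidable and has a simple complete axiomatization \cite{Koz,Wal}. It also has \emph{uniform interpolation} \cite{DH}: everything that a formula implies about a part of its vocabulary follows from a single consequence in that part. This property implies Craig interpolation, and it allows auxiliary variables to be hidden in a specification.

In one of the topological semantics proposed by McKinsey and Tarski \cite{MT}, the diamond denotes the Cantor derivative, which sends a set to its set of limit points. The resulting logic is $\sf K4$ on $T_D$ spaces, where each point is isolated in its own closure, and $\sf wK4$ on arbitrary spaces \cite{Esa}. Baltag, Bezhanishvili and Fern\'andez-Duque \cite{BBF} added fixed points to this semantics. They proved that their topological $\mu$-calculus is complete and decidable over $T_D$ spaces, over $T_0$ spaces, and over all spaces. The last two cases matter because Scott domains and Zariski spectra are usually not $T_D$.

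Interpolation behaves differently. Over $T_D$ spaces the $\mu$-calculus has uniform interpolation, as it does over transitive frames \cite{DL}. But $\sf wK4$ lacks even Craig interpolation \cite{KM,KWZ}, and fixed points do not help. Known results give little reason to expect a tame repair. On an indiscrete space the derivative is the difference modality, and ten Cate \cite{tC} showed that, on Kripke models, interpolation drives modal logic with the difference modality all the way up to first-order logic.

\medskip

We ask what the least repair is on topological spaces, and whether completeness and decidability survive it. The answer rests on a decomposition of the derivative. A point $x$ can be approached from outside its closure, from strictly inside its closure, or by points indistinguishable from $x$. This gives an \emph{outer} derivative, an \emph{inner} derivative and a family of \emph{counting} operators. On $T_0$ spaces only the two derivatives are needed.

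We prove the following, both over all spaces and over $T_0$ spaces. Here ``least'' refers to local logics that are closed under the Booleans, the derivative and substitution (Definition~\ref{def:local}).
\begin{itemize}
\item The modal logic of the split operators is the least logic with Craig interpolation.
\item Adding the tangle of the outer derivative gives the least extension of the topological $\mu$-calculus with Craig interpolation.
\item The $\mu$-calculus of the split operators is the least logic with uniform interpolation. It is decidable and has a complete Kozen-style axiomatization.
\end{itemize}
The first and third logics are exactly what one obtains by adding the hybrid binder to the modal language and to the topological $\mu$-calculus. So the binder, which is undecidable on Kripke frames even without fixed points \cite{BS,ABM}, is decidable on topological spaces together with them.

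Two of our lower bounds adapt known ideas: interpolation produces binders \cite{ABM,tC}, and uniform interpolation produces fixed points \cite{DH}. The main work is to show that nothing further is forced. This cannot be read off from weakly transitive frames, since the inner derivative vanishes on all Alexandroff spaces. We use instead a reduction of arbitrary spaces to two independent transitive relations and a counting logic.

\head{The structure of this paper} Section~\ref{sec:split} decomposes the derivative, and Section~\ref{sec:main} introduces the languages and states the results. Section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:layer} and~\ref{sec:real} introduce layered models and turn them into spaces. Section~\ref{sec:tangle} proves interpolation and completeness for the tangled fragments, and Section~\ref{sec:full} passes to arbitrary fixed points and binders. Section~\ref{sec:concl} discusses related work.

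\section{Splitting the Cantor derivative}\label{sec:split}

Let $X$ be a topological space with closure operator $c$ and derivative $d(A)=\{x: x\in c(A-\{x\})\}$. We write $y\leq x$ if $y\in c\{x\}$, that is, if every open set containing $y$ contains $x$. We write $y<x$ if $y\leq x$ and $x\not\leq y$. The \emph{class} of $x$ is $[x]=\{y: y\leq x\leq y\}$. Open sets and closed sets are unions of classes, and $X$ is $T_0$ iff all classes are singletons.

\begin{definition}
The \emph{outer derivative}, the \emph{inner derivative} and the \emph{counting operators} (for $n\geq 1$) are given by
\begin{align*}
d_o(A)&=\{x: x\in c(A-c\{x\})\},\\
d_i(A)&=\{x: x\in c\{y\in A: y<x\}\},\\
\#_n(A)&=\{x: |A\cap [x]|\geq n\}.
\end{align*}
\end{definition}

Every point lies outside $c\{x\}$, strictly below $x$, or in $[x]$. Moreover, $x$ is in the closure of each nonempty subset of $[x]$. Hence
\begin{align}
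d(A)&=d_o(A)\cup d_i(A)\cup \#_2(A)\cup(\#_1(A)-A),\label{eq:d}\\
c(A)&=d_o(A)\cup d_i(A)\cup \#_1(A).\notag
\end{align}

\begin{exam}[$T_D$ spaces]
A point $x$ is isolated in $c\{x\}$ iff $[x]=\{x\}$ and $x\notin d_i(X)$. So on a $T_D$ space we have $d_o=d$, and the other operators are trivial.
\end{exam}

\begin{exam}[Alexandroff spaces]\label{ex:alex}
In an Alexandroff space, and in particular in a finite one, the set $\{y: x\leq y\}$ is open. Hence $d_i(A)$ is always empty.
\end{exam}

\begin{exam}[Scott domains]\label{ex:scott}
In an algebraic domain with the Scott topology, $\leq$ is the order of the domain, and $d_i(X)$ is the set of non-compact elements. The simplest instance is the \emph{Scott chain} $\omega+1$, whose nonempty open sets are the intervals $[n,\omega]$ with $n<\omega$. There $d(X)=X$ and $d_i(X)=\{\omega\}$.
\end{exam}

\section{The split mu-calculus: main results}\label{sec:main}

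\head{Syntax} The language $\cL_\Diamond$ is built from $\top$ and propositional variables by $\neg$, $\wedge$ and $\Diamond$. The \emph{split modal language} $\cS_\Diamond$ has the operators $\Do$, $\Di$ and $\#_n$ ($n\geq 1$) in place of $\Diamond$. The languages $\cL_\mu$ and $\cS_\mu$ also allow $\nu q.\theta$, for $\theta$ positive in $q$. Finally, $\cL^\bind_\Diamond$ and $\cL^\bind_\mu$ extend $\cL_\Diamond$ and $\cL_\mu$ with the construct $\bind q.\f$, which binds $q$. Binders and fixed points may be nested freely. We identify formulas that differ only in the names of bound variables, and by the variables of a formula we mean its free variables.

\head{Semantics} A \emph{model} is a space with a valuation. The operators $\Diamond,\Do,\Di,\#_n$ denote $d,d_o,d_i,\#_n$, and
\begin{align*}
\|\nu q.\theta\|&=\textstyle\bigcup\{A: A\subseteq\|\theta\|_{q:=A}\},\\
\|\bind q.\f\|&=\{x: x\in\|\f\|_{q:=\{x\}}\}.
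\end{align*}
Thus $\cL_\mu$ is the topological $\mu$-calculus of \cite{BBF}.

\head{Abbreviations} In the split languages $\Diamond$ is defined by \eqref{eq:d}, so that $\cL_\mu\subseteq\cS_\mu$. Each diamond has its dual box. Closure is $\cl\f:=\f\vee\Diamond\f$, and interior is $\inte\f:=\f\wedge\Box\f$. For a finite nonempty set $\Gamma$ of formulas, the \emph{tangle} is
\[
\Diamond^\infty\Gamma:=\nu q.\bigwedge_{\gamma\in\Gamma}\Diamond(q\wedge\gamma).
\]
The \emph{outer tangle} $\To\Gamma$ and the \emph{inner tangle} $\Ti\Gamma$ are defined in the same way from $\Do$ and $\Di$. We write $\cS_o$ for the extension of $\cS_\Diamond$ by outer tangles, and $\cS_{oi}$ for its extension by both kinds. In these two languages we treat the tangles as primitive connectives.

\begin{definition}[Local logics]\label{def:local}
A \emph{local logic} over a class $\mathfrak C$ of spaces is a set $L$ of formulas. Each formula $\f$ has a finite set of variables and, in each model based on a space of $\mathfrak C$, an extension $\|\f\|$. We require the following.
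\begin{enumerate}
\item $L$ contains $\top$ and the variables, and is closed under $\neg$, $\wedge$, $\Diamond$ and substitution. These have their usual meanings and their usual sets of variables.
\item If two valuations on a space agree on the variables of $\f$ within an open set $U$, then the two extensions of $\f$ agree within $U$.
\end{enumerate}
\end{definition}

All the languages above are local logics, by induction on formulas; for $\nu$ one uses the ordinal approximants. We say that $L$ \emph{contains} $L'$ if every formula of $L'$ is equivalent over $\mathfrak C$ to a formula of $L$. The latter can be chosen without new variables, since these can be replaced by $\top$.

A logic has \emph{Craig interpolation} if, whenever $\f\to\psi$ is valid, there is a formula $\chi$ in their common variables such that $\f\to\chi$ and $\chi\to\psi$ are valid. It has \emph{uniform interpolation} if, for every $\f$ and every set $Q$ of variables, there is $\chi$ in the variables of $\f$ outside $Q$ such that $\f\to\chi$ is valid, and $\chi\to\psi$ is valid whenever $\f\to\psi$ is valid and $\psi$ has no variable in $Q$.

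\begin{thm}[Interpolation]\label{thm:int}
Let $\mathfrak C$ be the class of all spaces or the class of $T_0$ spaces. Among the local logics over $\mathfrak C$:
\begin{enumerate}
\item $\cS_\Diamond$ is the least with Craig interpolation;
\item $\cS_o$ is the least that contains $\cL_\mu$ and has Craig interpolation;
\item $\cS_\mu$ is the least with uniform interpolation.
\end{enumerate}
These three logics are of strictly increasing expressive power.
\end{thm}

\begin{thm}[Elimination of the binder]\label{thm:bind}
Over all spaces, $\cL^\bind_\Diamond$ has the same expressive power as $\cS_\Diamond$, and $\cL^\bind_\mu$ has the same expressive power as $\cS_\mu$ and as $\cS_{oi}$. The translations are computable.
\end{thm}

For the axiomatization, let $\cF_0$ be the language built from $\top$ and variables by the Booleans and the $\#_n$. It can be interpreted on any nonempty set with a valuation, by reading $\#_n\f$ as ``at least $n$ elements satisfy $\f$''. A \emph{counting law} is a formula of $\cF_0$ that is valid under this reading. Counting laws are decidable (Lemma~\ref{lem:zero}); explicit axioms for them go back to Fine \cite{Fine}.

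\begin{definition}[$\Sp$]
The system $\Sp$, in the language $\cS_\mu$, consists of:
\begin{itemize}
\item propositional logic and all substitution instances of counting laws;
\item the $\sf K$ axiom for $\Box_o$ and $\Bi$, and necessitation for $\Box_o$, $\Bi$ and $\neg\#_1\neg$;
\item the axiom $\nu q.\theta\to\theta(\nu q.\theta)$ and the induction rule: from $\f\to\theta(\f)$ infer $\f\to\nu q.\theta$;
\item the schemata
\begin{align*}
&\Di\Di\f\to\Di\f, \tag{S1}\\
&\Do\cl\f\to\Do\f, \tag{S2}\\
&\Di\#_1\f\to\Di\f, \tag{S3}\\
&\#_1\Di\f\to\Di\f,\qquad \#_1\Do\f\to\Do\f, \tag{S4}\\
&\cl\f\to\Bi\Do\f, \tag{S5}\\
&\Di\Do\f\to\cl\f. \tag{S6}
\end{align*}
\end{itemize}
The usual duality axioms for $\Do$ and $\Di$ are included. The system $\Sp_0$ has the further axiom $\neg\#_2\top$.
\end{definition}

Both systems are closed under substitution. By counting laws, $\cl\f$ is provably equivalent to $\#_1\f\vee\Di\f\vee\Do\f$. In particular, (S1) and (S2) make both diamonds transitive.

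\begin{prop}[Soundness]
$\Sp$ is sound for all spaces, and $\Sp_0$ is sound for $T_0$ spaces.
\end{prop}

\begin{proof}
Counting laws hold within each class. The operators $d_o$ and $d_i$ preserve finite unions, and the fixed-point principles hold as usual. (S1) follows from the transitivity of $<$. For (S2), if $U$ is open then so is $U-c\{x\}$, and an open set that meets $c(A)$ meets $A$. (S3) and (S4) hold because points in one class have the same closure and the same neighborhoods.

For (S5), let $x\in c(A)$ and $y<x$. If $U$ is an open neighborhood of $y$, then $U-c\{y\}$ is an open neighborhood of $x$, so it meets $A$. Thus $y\in d_o(A)$. (S6) holds because $d_id_o(A)\subseteq cc(A)=c(A)$. Finally, $\neg\#_2\top$ says that classes are singletons.
\end{proof}

\begin{thm}[Completeness and Decidability]\label{thm:comp}
$\Sp$ is weakly complete for all spaces, and $\Sp_0$ is weakly complete for $T_0$ spaces. Over either class, validity is decidable for $\cS_\mu$ and for $\cL^\bind_\mu$, and every satisfiable formula of these languages is satisfied in a countable, second-countable space of the class.
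\end{thm}

The proofs of the three theorems are completed in Section~\ref{sec:full}.

\section{What interpolation forces}\label{sec:lower}

In this section $L$ is a local logic over an arbitrary class of spaces.

\begin{lemma}\label{lem:implicit}
Suppose that $L$ has Craig interpolation. Let $F$ assign a set of points to each model, depending only on the space and on the values of a finite set $P$ of variables. Let $q\notin P$, and let $\sigma,\f\in L$ have their variables in $P\cup\{q\}$. Suppose that $\sigma\to(\f\leftrightarrow F)$ is valid, and that $\sigma$ can be made true at any point of any model by changing the value of $q$. Then $F$ is definable in $L$.
\end{lemma}

\begin{proof}
Let $\sigma',\f'$ result from replacing $q$ by a fresh variable $q'$. Then $(\sigma\wedge\f)\to(\sigma'\to\f')$ is valid, so it has an interpolant $\chi$ with variables in $P$. Given a point $x$ of a model, assign to both $q$ and $q'$ a value that makes $\sigma$ true at $x$. At $x$, both sides of the implication are then equivalent to $F$, and hence so is $\chi$.
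\end{proof}

\begin{prop}\label{prop:binder}
If $L$ has Craig interpolation, then $\bind q.\f$ is definable in $L$ for every $\f\in L$. Consequently $L$ contains $\cL^\bind_\Diamond$, which in turn contains $\cS_\Diamond$.
\end{prop}

\begin{proof}
Let $\sigma=q\wedge\neg\Diamond q$. This is true at $x$ iff $\|q\|$ agrees with $\{x\}$ on an open neighborhood of $x$. By locality,
\begin{equation}\label{eq:nom}
(q\wedge\neg\Diamond q)\to(\f\leftrightarrow\bind q.\f)
\end{equation}
is valid, and Lemma~\ref{lem:implicit} applies.

For the last claim, put $e(q):=\bind r.\cl(q\wedge\cl r)$. If $\|q\|=\{x\}$, then $\|e(q)\|=[x]$. Therefore
\begin{align*}
\Do p&\equiv\bind q.\cl(p\wedge\neg\cl q),\\
\Di p&\equiv\bind q.\cl(p\wedge\cl q\wedge\neg e(q)),\\
\#_1p&\equiv\bind q.\cl(p\wedge e(q)),\\
\#_{n+1}p&\equiv\#_1(p\wedge\bind q.\#_n(p\wedge\neg q)).\qedhere
\end{align*}
\end{proof}

\begin{cor}\label{cor:fail}
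Over a class that contains the Scott chain, no local logic contained in $\cL_\mu$ has Craig interpolation. Over such a class, every local logic with Craig interpolation has a satisfiable formula that is not satisfied in any Alexandroff space of the class.
\end{cor}

\begin{proof}
A logic with Craig interpolation defines $\Di\top$ by a formula without variables. On the Scott chain $d(X)=X$, so every formula of $\cL_\mu$ without variables denotes $\varnothing$ or $X$. Now use Examples~\ref{ex:alex} and~\ref{ex:scott}.
\end{proof}

\begin{prop}\label{prop:outer}
If $L$ has Craig interpolation and contains $\cL_\mu$, then it contains $\cS_o$.
\end{prop}

\begin{proof}
By Proposition~\ref{prop:binder} and substitution, it suffices to define $\To P$ for a finite nonempty set $P$ of variables. We apply Lemma~\ref{lem:implicit} to
\begin{align*}
\sigma&=\inte(\#_1q\wedge\neg\#_2q),\\
\f&=\Do\Diamond^\infty\{q\wedge\#_1p: p\in P\}.
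\end{align*}
The formula $\sigma$ holds everywhere if $\|q\|$ picks exactly one point from each class. By locality, it is enough to check that $\f\leftrightarrow\To P$ holds for such values of $q$.

Put $G_p=\|q\wedge\#_1p\|$ and $T=\|\To P\|$. Let $T'$ be the tangle of the sets $G_p$ with respect to $d$, and let $E=d_o(T')=\|\f\|$. By (S4), $T$ and $E$ are unions of classes. If $A$ is any union of classes, then $A\cap G_p$ and $A\cap\|p\|$ have the same closure, and so by (S2) the same outer derivative.

It follows that $T\subseteq d_o(T\cap G_p)\subseteq d(T\cap G_p)$ for all $p$. Hence $T\subseteq T'$, and $T\subseteq d_o(T)\subseteq E$.

Conversely, let $z\in (T'\cap G_p)-E$. We have $z\in d(T'\cap G_p)$, while $z\notin d_o(T')$ and $G_p\cap[z]=\{z\}$. So $z\in d_i(T'\cap G_p)$ by \eqref{eq:d}. Every $y<z$ lies in $d_o\{z\}\subseteq E$, and hence $z\in c(E\cap G_p)$. This shows that $T'\subseteq c(T'\cap G_p)\subseteq c(E\cap G_p)$. By (S2), $E\subseteq d_o(E\cap\|p\|)$ for all $p$, and so $E\subseteq T$.
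\end{proof}

\begin{prop}\label{prop:fix}
Suppose that $L$ has uniform interpolation and that $\theta\in L$ is semantically monotone in $q$. Then some $\chi\in L$ without the variable $q$ makes
\begin{equation}\label{eq:fix}
(q\wedge\inte(q\to\theta))\to\chi\quad\text{and}\quad\chi\to\theta(\chi)
\end{equation}
valid. Any such $\chi$ defines $\nu q.\theta$. Consequently $L$ contains $\cS_\mu$.
\end{prop}

\begin{proof}
Let $\chi$ be the uniform interpolant of $\alpha=q\wedge\inte(q\to\theta)$ for $Q=\{q\}$. Suppose that $\alpha$ holds at $x$, and let $U\ni x$ be an open set on which $q\to\theta$ holds. Then $\|q\|\cap U\subseteq\|\alpha\|\subseteq\|\chi\|$. By locality and monotonicity, $\theta(\chi)$ holds at $x$. Thus $\alpha\to\theta(\chi)$ is valid. Since $q$ is not a variable of $\theta(\chi)$, also $\chi\to\theta(\chi)$ is valid.

For any $\chi$ as in \eqref{eq:fix}, the second validity gives $\|\chi\|\subseteq\|\nu q.\theta\|$. The first gives the converse, on assigning the greatest fixed point to $q$. The last claim follows by induction on formulas, using Proposition~\ref{prop:binder}.
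\end{proof}

\section{Layered models}\label{sec:layer}

From now on we treat two cases together. In the general case, ``valid'' refers to all spaces and $\vdash$ to $\Sp$. In the $T_0$ case they refer to $T_0$ spaces and to $\Sp_0$.

We use the following published results about a single transitive modality. Here $\mK$ is $\sf K4$ with the fixed-point axiom and the induction rule.

\begin{fact}\label{fact}\
\begin{enumerate}
\item $\mK$ is decidable, and is sound and complete both for transitive frames and for finite transitive frames \cite{BBF}.
\item Over finite transitive frames, every $\mu$-formula is equivalent to a formula built with the Booleans, $\Diamond$ and tangles \cite{DO}.
\item $\sf K4$ has Craig interpolation \cite[Ch.~14]{CZ}, and $\mK$ has uniform interpolation \cite{DL}.\footnote{The latter also follows from \cite{DH}. Let $\f^+$ result from $\f$ by replacing each $\Diamond$ with the diamond of the transitive closure, which is definable. Then $\f\equiv\f^+$ on transitive frames, and $\f\to\psi$ is valid there iff $\f^+\to\psi^+$ is valid on all frames. So a uniform interpolant of $\f^+$ is one of $\f$.}
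\end{enumerate}
\end{fact}

By item 1, if a $\mu$-formula is valid on finite transitive frames, then all its substitution instances are provable, with $\Diamond$ read either as $\Di$ or as $\Do$.

\head{The three layers} A \emph{$0$-model} is a finite set with a valuation and a distinguished element. In the $T_0$ case we admit only singletons. Formulas of $\cF_0$ are evaluated at the distinguished element.

For $k=0,1$, a \emph{$(k+1)$-model} is a finite transitive frame with a distinguished point, in which every point is labelled by a $k$-model. The language $\cF_{k+1}$ consists of the formulas $\theta(\beta_1,\dots,\beta_m)$, where $\beta_j\in\cF_k$ and $\theta(b_1,\dots,b_m)$ is a $\mu$-formula in one modality. This modality is written $\Di$ in $\cF_1$ and $\Do$ in $\cF_2$. Such a formula is evaluated by making $b_j$ true at the points whose label satisfies $\beta_j$, and then evaluating $\theta$.

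Thus $\cF_2\subseteq\cS_\mu$, but in a $2$-model the two diamonds do not interact. We distinguish three \emph{versions} of $\cF_2$: with no fixed points, with fixed points in the outer layer only, and with fixed points in both layers. We say that they \emph{correspond} to $\cS_\Diamond$, $\cS_o$ and $\cS_{oi}$. By Fact~\ref{fact}, every formula of a version is provably equivalent to a formula of the corresponding language.

A \emph{colour} over a finite set $P$ of variables is a conjunction that contains each $p\in P$ or its negation, but not both.

\begin{lemma}\label{lem:zero}
Over $0$-models, $\cF_0$ is decidable and has uniform interpolation. Every formula valid on $0$-models is provable.
\end{lemma}

\begin{proof}
Let $\beta$ have variables $P$ and counting indices at most $n\geq1$. By induction on $\beta$, its truth at an element of any set depends only on the colour of that element and on the number of elements of each colour, truncated at $n$. So validity on $0$-models is decidable. Moreover, if $\beta$ is valid on $0$-models, then $\beta$ is a counting law; in the $T_0$ case, $\neg\#_2\top\to\beta$ is one.

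Now consider the property that $\beta$ can be made true by changing the value of $q$. Take two sets of equal size, or both of size at least $2n$. Any division of the first into two parts can be matched in the second, with the same sizes up to truncation at $n$. A prescribed element can be placed in either nonempty part. So the property depends only on the colour of the distinguished element over $P-\{q\}$, and on the sizes of these colours truncated at $2n$. It is therefore defined by a formula of $\cF_0$, which is a uniform interpolant for $\{q\}$. Several variables are removed one at a time.
\end{proof}

\begin{lemma}[Layering Lemma]\label{lem:layer}
Validity on $2$-models is decidable, and every formula of $\cF_2$ valid on $2$-models is provable. Over $2$-models, each version of $\cF_2$ has Craig interpolation, and the full version has uniform interpolation.
\end{lemma}

\begin{proof}
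We transfer each property from $\cF_k$ to $\cF_{k+1}$, starting from Lemma~\ref{lem:zero}. Write $\boxdot\f$ for $\f\wedge\Box\f$ in the modality of the new layer.

Given $\theta(\bar\beta)$, let $\kappa(\bar b)$ be the disjunction of those colours over $\bar b$ whose instance at $\bar\beta$ has a $k$-model. Labels can be chosen independently at different points. So $\theta(\bar\beta)$ is valid on $(k+1)$-models iff $\boxdot\kappa\to\theta$ is valid on finite transitive frames. This is decidable. If it holds, then $\vdash\boxdot\kappa(\bar\beta)\to\theta(\bar\beta)$. Since $\kappa(\bar\beta)$ is valid on $k$-models, it is provable, and hence so is $\theta(\bar\beta)$.

For interpolation, let $\theta(\bar\beta)\to\eta(\bar\gamma)$ be valid on $(k+1)$-models. Passing to Boolean combinations on each side separately, we may assume that every $k$-model satisfies exactly one $\beta_j$ and exactly one $\gamma_l$. Let $I$ be the set of pairs $(j,l)$ for which $\beta_j\wedge\gamma_l$ has no $k$-model. By interpolation in $\cF_k$, choose $\iota_j$ in the common variables such that $\beta_j$ implies $\iota_j$, and $\iota_j$ implies $\neg\gamma_l$ whenever $(j,l)\in I$.

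Take fresh letters $\bar a,\bar b,\bar g$, and let $\mathrm{one}(\bar b)$ say that exactly one $b_j$ holds. Put
\begin{align*}
\theta'&:=\theta(\bar b)\wedge\boxdot\Big(\mathrm{one}(\bar b)\wedge\bigwedge_j(b_j\to a_j)\Big),\\
\eta'&:=\boxdot\Big(\mathrm{one}(\bar g)\wedge\bigwedge_{(j,l)\in I}\neg(a_j\wedge g_l)\Big)\to\eta(\bar g).
\end{align*}
Suppose that $\theta'\to\eta'$ fails at the root of a finite transitive model. Each point then satisfies a unique $b_j$ and a unique $g_l$, and $(j,l)\notin I$. Labelling that point by a model of $\beta_j\wedge\gamma_l$ refutes $\theta(\bar\beta)\to\eta(\bar\gamma)$, a contradiction.

So $\theta'\to\eta'$ has an interpolant $\chi(\bar a)$ by Fact~\ref{fact}. It can be taken free of fixed points if $\theta$ and $\eta$ are. Substituting $\bar\iota,\bar\beta,\bar\gamma$ for $\bar a,\bar b,\bar g$ makes both boxed conditions valid. Hence $\chi(\bar\iota)$ is the required interpolant.

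In the full version, take $\iota_j$ to be the uniform interpolant of $\beta_j$ for $Q$, and $\chi$ to be that of $\theta'$ for $\bar b$. These choices work for every $\eta(\bar\gamma)$ without variables in $Q$, and they do not depend on it.
\end{proof}

\section{From layered models to spaces}\label{sec:real}

Fix a $2$-model $B$, with frame $(W,R)$ and distinguished point $w_0$. We associate to it first a finite birelational structure, and then a space.

\head{The finite structure} In the label of each $w\in W$, add a fresh irreflexive root with the same label and the same successors as the distinguished point. Keep only this root and its successors. By bisimulation, no formula of $\cF_1$ is affected. Call the resulting frame $V_w$, and identify its root with $w$.

Let $N$ be the disjoint union of the $V_w$, and let $R_i$ be the union of their relations. Thus $R_i(w)=V_w-\{w\}$, and no $R_i$-edge ends in $W$. Each $u\in N$ carries a $0$-model $K_u$. For $u\in V_w$ put
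\[
R_o(u)=\begin{cases}
\bigcup_{wRw'}V_{w'}&\text{if }u=w,\\
V_w\cup\bigcup_{wRw'}V_{w'}&\text{if }u\neq w.
\end{cases}
\]
Both relations are transitive.

\head{The space} An \emph{outer step} is an edge of $R$, and an \emph{inner step} is an edge of $R_i$. Let $Y$ be the set of sequences
\[
t=(u_0,n_1,u_1,\dots,n_k,u_k),\qquad k\geq0,
\]
where $u_0\in W$, each $n_j$ is a natural number, and each $(u_{j-1},u_j)$ is a step. In such a sequence all outer steps precede all inner steps. Put $\pi(t)=u_k$; this map is onto $N$.

Let $A(t)$ be the set of initial segments $s$ of $t$, including $t$ itself, such that $t$ extends $s$ by inner steps only. Let $C_m(s)$ consist of $s$ and of its proper extensions whose first new number is at least $m$. Put
\[
U_m(t)=\bigcup_{s\in A(t)}C_m(s).
\]

We claim that $r\in U_m(t)$ implies $U_m(r)\subseteq U_m(t)$. Say $r\in C_m(s)$ with $s\in A(t)$. A member of $A(r)$ either properly extends $s$, and then all its extensions lie in $C_m(s)$, or else it belongs to $A(s)\subseteq A(t)$. This proves the claim.

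So the sets $U_m(t)$ form a countable base of a topology on $Y$, and for fixed $t$ they form a neighborhood base at $t$. Since $\bigcap_mU_m(t)=A(t)$, we have $t\leq s$ iff $s\in A(t)$. In particular $Y$ is $T_0$.

\begin{lemma}\label{lem:morph}
For all $t\in Y$ and all $m$,
\begin{align*}
\pi\{r\in U_m(t): r<t\}&=R_i(\pi(t)),\\
\pi(U_m(t)-c\{t\})&=R_o(\pi(t)).
\end{align*}
\end{lemma}

\begin{proof}
The points $r<t$ are the proper extensions of $t$ by inner steps. Since $R_i$ is transitive and the first new number can be $m$, the first equation follows.

For the second, suppose first that $\pi(t)=w\in W$. Then $U_m(t)-c\{t\}$ consists of the extensions of $t$ that begin with an outer step numbered at least $m$. Its image is $\bigcup_{wRw'}V_{w'}$.

Now let $\pi(t)\in V_w-\{w\}$, and let $s$ be the shortest member of $A(t)$, so that $\pi(s)=w$. For every $m'$, the image of $C_{m'}(s)$ is $V_w\cup\bigcup_{wRw'}V_{w'}$. For large $m'$ we have
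\[
C_{m'}(s)\subseteq U_m(t)-c\{t\}\subseteq C_0(s).\qedhere
\]
\end{proof}

Finally, let
\[
X_B=\{(t,k): t\in Y,\ k\in K_{\pi(t)}\}.
\]
Its open sets are the preimages of the open sets of $Y$, and $(t,k)$ satisfies the same variables as $k$. The classes of $X_B$ are the sets $\{t\}\times K_{\pi(t)}$. So $X_B$ is countable and second-countable, and it is $T_0$ in the $T_0$ case. Let $x_B=((w_0),k_0)$, where $k_0$ is the distinguished element of $K_{w_0}$.

Let $\rho:X_B\to N$ send $(t,k)$ to $\pi(t)$. By Lemma~\ref{lem:morph}, for every $A\subseteq N$,
\begin{equation}\label{eq:hom}
\begin{split}
d_o(\rho^{-1}A)&=\rho^{-1}(R_o^{-1}A),\\
d_i(\rho^{-1}A)&=\rho^{-1}(R_i^{-1}A).
\end{split}
\end{equation}

\section{Proof of the main results for the tangled fragments}\label{sec:tangle}

\head{Plan of the Proof} We translate each $\f\in\cS_{oi}$ into a formula $\f^*\in\cF_2$. The two will be provably equivalent, and $\f^*$ will hold in $B$ exactly when $\f$ holds at $x_B$. This lets us move questions about spaces to $2$-models and bring the answers back.

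The translation has two stages. The first moves all counting operators to the atoms. The second removes outer operators from the scope of inner ones. It works because, by (S5) and (S6), an outer formula has a constant truth value on the points $y<x$ close enough to $x$, and this value can be read off at $x$.

\head{Class formulas} A \emph{class formula} is built from $\top$ and the formulas $\#_n\beta$, with $\beta$ propositional, by the Booleans, $\Di$, $\Do$, $\Ti$ and $\To$.

\begin{lemma}\label{lem:class}
Every $\f\in\cS_{oi}$ is provably equivalent to a Boolean combination of variables and class formulas. It can be found effectively, and it needs no new variables and no new kind of tangle.
\end{lemma}

\begin{proof}
Every class formula $\chi$ satisfies $\vdash\#_1\chi\to\chi$. For atoms and Booleans this follows from counting laws and necessitation. For diamonds it is (S4), and a tangle is provably equivalent to a conjunction of diamonds.

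We now argue by induction on $\f$, the Boolean cases being trivial. Suppose that $\f$ is equivalent to $\bigvee_a(a\wedge\f_a)$, where $a$ ranges over colours and the $\f_a$ are class formulas. By the previous paragraph and counting laws,
\[
\vdash\#_n\f\leftrightarrow\bigvee_C\Big(\bigwedge_{a\in C}\f_a\wedge\#_n\bigvee C\Big),
\]
where $C$ ranges over sets of colours. The right side is a class formula.

For $e\in\{o,i\}$, (S2) and (S3) give $\vdash\Diamond_e\f\leftrightarrow\Diamond_e\#_1\f$, which settles the diamonds. Likewise $\Diamond_e^\infty\Gamma$ is equivalent to $T=\Diamond_e^\infty\{\#_1\gamma:\gamma\in\Gamma\}$. One direction is monotonicity. For the other, $\vdash\#_1T\to T$ gives $\vdash T\wedge\#_1\gamma\to\#_1(T\wedge\gamma)$. Hence $\vdash T\to\Diamond_e(T\wedge\gamma)$ for every $\gamma\in\Gamma$, and the induction rule applies.
\end{proof}

Class formulas can also be evaluated in $N$. We read $\#_n\beta$ at $u$ in $K_u$, and we use $R_i$ and $R_o$ for the other operators. Then
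\begin{equation}\label{eq:pull}
\|\chi\|_{X_B}=\rho^{-1}\|\chi\|_N
\end{equation}
for every class formula $\chi$. This follows by induction from \eqref{eq:hom}. For tangles, $\rho^{-1}$ commutes with intersections, and hence with all the approximants.

\begin{lemma}\label{lem:outer}
The following are provable:
\begin{align*}
\Do\psi&\leftrightarrow\Do(\psi\vee\Di\psi),\\
\To\Gamma&\leftrightarrow\To\{\gamma\vee\Di\gamma:\gamma\in\Gamma\}\vee\Do\bigwedge_{\gamma\in\Gamma}\Di\gamma.
\end{align*}
\end{lemma}

\begin{proof}
Both implications from left to right hold by monotonicity. The first converse follows from (S2).

Let $T=\To\{\gamma\vee\Di\gamma:\gamma\in\Gamma\}$. By transitivity $\vdash\Do T\to T$, so (S5) gives $\vdash T\to\Bi T$. Thus $T\wedge(\gamma\vee\Di\gamma)$ provably implies $\cl(T\wedge\gamma)$. Unfolding $T$ and using (S2), we get $\vdash T\to\Do(T\wedge\gamma)$ for all $\gamma\in\Gamma$. Hence $\vdash T\to\To\Gamma$.

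Let $Z=\bigwedge_\gamma\Di\gamma$. By (S5), $\vdash Z\to\Bi\Do Z$, and so $\vdash Z\to\Di(\Do Z\wedge\gamma)$. By (S2), $\vdash\Do Z\to\Do(\Do Z\wedge\gamma)$ for all $\gamma\in\Gamma$. Hence $\vdash\Do Z\to\To\Gamma$.
\end{proof}

Call a class formula \emph{outer} if its main operator is $\Do$ or $\To$. For an outer formula $\xi$ put
\[
\widehat\xi:=\begin{cases}
\xi\vee\psi\vee\Di\psi&\text{if }\xi=\Do\psi,\\
\xi\vee\bigwedge_{\gamma\in\Gamma}\Di\gamma&\text{if }\xi=\To\Gamma.
\end{cases}
\]

\begin{lemma}[Constancy Lemma]\label{lem:const}
For every outer $\xi$, we have $\vdash\widehat\xi\to\Bi\xi$ and $\vdash\neg\widehat\xi\to\Bi\neg\xi$.
\end{lemma}

\begin{proof}
If $\xi=\Do\psi$, then $\widehat\xi$ is equivalent to $\cl\psi$, because $\psi$ is a class formula. The two claims are then (S5) and (S6).

Let $\xi=\To\Gamma$ and $Z=\bigwedge_\gamma\Di\gamma$. We have $\vdash\Do\xi\to\xi$, and $\vdash\Do Z\to\xi$ by Lemma~\ref{lem:outer}. So the first claim follows from (S5).

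For the second, fix $\gamma\in\Gamma$. Unfolding $\xi$ and using (S6) gives $\vdash\Di\xi\to\cl(\xi\wedge\gamma)$. Both $\#_1\xi$ and $\Do\xi$ imply $\xi$, so $\vdash\Di\xi\to\xi\vee\Di\gamma$. As $\gamma$ was arbitrary, $\vdash\Di\xi\to\widehat\xi$.
\end{proof}

Let $\f$ be a class formula with main operator $\Di$ or $\Ti$. Let $O$ be the set of its outer subformulas that have an occurrence outside the scope of all outer operators. For $S\subseteq O$, let $\f[S]$ result from replacing these occurrences by $\top$ for members of $S$, and by $\bot$ for the others. Then $\f[S]\in\cF_1$. Put
\[
\sigma_S=\bigwedge_{\xi\in S}\widehat\xi\wedge\bigwedge_{\xi\in O-S}\neg\widehat\xi .
\]
On a transitive frame, the truth of a diamond or a tangle at a point depends only on the valuation at the successors of that point. So Fact~\ref{fact}(1) and Lemma~\ref{lem:const} give $\vdash\sigma_S\to(\f\leftrightarrow\f[S])$. Therefore
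\begin{equation}\label{eq:inner}
\vdash\f\leftrightarrow\bigvee_{S\subseteq O}(\sigma_S\wedge\f[S]).
\end{equation}

\head{The translation} On class formulas, $(\cdot)^*$ fixes the atoms and commutes with the Booleans. The remaining clauses are
\begin{align*}
(\Do\psi)^*&=\Do\big((\psi\vee\Di\psi)^*\big),\\
(\To\Gamma)^*&=\To\{(\gamma\vee\Di\gamma)^*:\gamma\in\Gamma\}\vee\Do\bigwedge_{\gamma\in\Gamma}(\Di\gamma)^*,\\
\f^*&=\bigvee_{S\subseteq O}(\sigma_S^*\wedge\f[S])\quad\text{for $\f$ as in \eqref{eq:inner}.}
\end{align*}
This is a recursion on the nesting depth of outer operators. At each depth we translate first the outer formulas, then the formulas as in \eqref{eq:inner}, and then their Boolean combinations. The recursion is well founded, because $\widehat\xi$ is a Boolean combination of $\xi$ and of formulas of smaller depth.

For arbitrary $\f\in\cS_{oi}$, we first apply Lemma~\ref{lem:class} and then translate the class formulas. No new variables appear. Each of $\cS_\Diamond$, $\cS_o$ and $\cS_{oi}$ is mapped into the corresponding version of $\cF_2$.

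\begin{lemma}[Truth Lemma]\label{lem:truth}
Let $\f\in\cS_{oi}$. Then $\vdash\f\leftrightarrow\f^*$. Moreover, for every $2$-model $B$, the formula $\f$ holds at $x_B$ iff $B\models\f^*$.
\end{lemma}

\begin{proof}
The first claim follows from Lemmas~\ref{lem:class} and~\ref{lem:outer} and from \eqref{eq:inner}. For the second, variables have the same truth values at $x_B$ and in $B$. So, by soundness and \eqref{eq:pull}, it suffices to show that
\[
N,w\models\f\quad\text{iff}\quad B,w\models\f^*
\]
for all class formulas $\f$ and all $w\in W$. We follow the recursion above. Atoms and Booleans are immediate.

\emph{Case $\Do\psi$.} This holds at $w$ in $N$ iff $\psi$ holds somewhere in some $V_{w'}$ with $wRw'$. Equivalently, $\psi\vee\Di\psi$ holds at such a $w'$. Now apply the induction hypothesis.

\emph{Case $\To\Gamma$.} On a finite transitive frame, the tangle of $\Gamma$ holds at a point iff that point sees a cluster of reflexive points in which each $\gamma\in\Gamma$ holds somewhere. For $R_o$ there are two kinds of such clusters:
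\begin{itemize}
\item the sets $\bigcup_{w'\in D}V_{w'}$, where $D$ is an $R$-cluster of reflexive points;
\item the nonempty sets $V_{w'}-\{w'\}$, where $w'$ is $R$-irreflexive.
\end{itemize}
By the induction hypothesis, $w$ sees a witness of the first kind iff the first disjunct of $(\To\Gamma)^*$ holds at $w$. A witness of the second kind makes the second disjunct true. Conversely, the second disjunct gives $w'$ with $wRw'$ such that every $\gamma$ holds somewhere in $V_{w'}-\{w'\}$. This set is contained in a cluster of one of the two kinds.

\emph{Cases $\Di\psi$ and $\Ti\Gamma$.} The equivalence \eqref{eq:inner} holds in $X_B$. So it holds in $N$, by \eqref{eq:pull} and the surjectivity of $\rho$. The induction hypothesis applies to $\sigma_S$. The formula $\f[S]$ has no outer operators, so on both sides it is evaluated in $V_w$.
\end{proof}

\begin{prop}\label{prop:tangled}
Validity of $\cS_{oi}$-formulas is decidable. Every valid $\cS_{oi}$-formula is provable, and every satisfiable one holds at some $x_B$. The logics $\cS_\Diamond$ and $\cS_o$ have Craig interpolation, and $\cS_{oi}$ has uniform interpolation.
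\end{prop}

\begin{proof}
If $\f$ holds at every $x_B$, then $\f^*$ is valid on $2$-models by the Truth Lemma. If $\f^*$ is valid on $2$-models, then $\vdash\f^*$ by Lemma~\ref{lem:layer}, and so $\vdash\f$. By soundness, these conditions are all equivalent to the validity of $\f$. The one on $2$-models is decidable.

Suppose that $\f\to\psi$ is valid. By the Truth Lemma, $\f^*\to\psi^*$ is valid on $2$-models. Lemma~\ref{lem:layer} gives an interpolant $\chi$ in the appropriate version of $\cF_2$, and shows that $\f^*\to\chi$ and $\chi\to\psi^*$ are provable. Hence $\f\to\chi$ and $\chi\to\psi$ are valid on spaces. By Fact~\ref{fact}, $\chi$ is equivalent to a formula of the language we started from. In the case of $\cS_{oi}$, we take for $\chi$ the uniform interpolant of $\f^*$, which does not depend on $\psi$.
\end{proof}

\section{Generalization to fixed points and binders}\label{sec:full}

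So far we have not analysed any fixed point whose variable occurs under several different operators, nor any formula with a binder. No such analysis is needed. Since $\cS_{oi}$ has uniform interpolation, Section~\ref{sec:lower} shows that it already defines them.

\begin{proof}[Proof of Theorem~\ref{thm:bind}]
By Propositions~\ref{prop:tangled}, \ref{prop:binder} and~\ref{prop:fix}, up to equivalence $\cS_\Diamond$ is closed under $\bind$, and $\cS_{oi}$ is closed under $\bind$ and under greatest fixed points of monotone formulas. The binder preserves monotonicity in the other variables. So, by induction on formulas, $\cS_\Diamond$ contains $\cL^\bind_\Diamond$, while $\cS_{oi}$ contains $\cL^\bind_\mu$ and $\cS_\mu$. The converse translations are given in the proof of Proposition~\ref{prop:binder}.

Each inductive step is effective. To eliminate $\bind q.\theta$, search for a formula $\chi$ of the target language, without $q$, such that $(q\wedge\neg\Diamond q)\to(\theta\leftrightarrow\chi)$ is valid. By \eqref{eq:nom}, these are exactly the equivalents of $\bind q.\theta$ that do not contain $q$. To eliminate $\nu q.\theta$, search for $\chi$ as in \eqref{eq:fix}. Both tests are decidable by Proposition~\ref{prop:tangled}.
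\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Decidability and the claim about countable spaces follow from Theorem~\ref{thm:bind} and Proposition~\ref{prop:tangled}. For completeness, it remains to show that each formula of $\cS_\mu$ is \emph{provably} equivalent to one of $\cS_{oi}$.

We use induction, and only the case $\f=\nu q.\theta$ needs an argument. Let $\vdash\theta\leftrightarrow\theta'$ with $\theta'\in\cS_{oi}$. Then $\theta'$ is semantically monotone in $q$, so Proposition~\ref{prop:fix} gives $\chi\in\cS_{oi}$ satisfying \eqref{eq:fix} for $\theta'$. Both formulas in \eqref{eq:fix} belong to $\cS_{oi}$ and are valid, so both are provable.

The second gives $\vdash\chi\to\theta(\chi)$, and hence $\vdash\chi\to\f$ by the induction rule. The fixed-point axiom and necessitation give $\vdash\inte(\f\to\theta'(\f))$. Substituting $\f$ for $q$ in the first formula now yields $\vdash\f\to\chi$.
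\end{proof}

It remains to show that the original $\mu$-calculus never needs an inner tangle.

\begin{lemma}\label{lem:flat}
$\cS_o$ contains $\cL_\mu$.
\end{lemma}

\begin{proof}
Given a $2$-model $B$, let $B^\flat$ result from deleting, in each $V_w$, all edges that do not start at $w$. The structures $N$ of $B$ and of $B^\flat$ have the same relation $R_o\cup R_i$, because every deleted edge belongs to $R_o$.

Consider the Kripke model on the pairs $(u,k)$ with $u\in N$ and $k\in K_u$, where $(u,k)$ satisfies the same variables as $k$. Let $(u,k)$ see $(v,l)$ iff $(u,v)\in R_o\cup R_i$, or $u=v$ and $k\neq l$. This model is the same for $B$ and for $B^\flat$.

By \eqref{eq:d}, (S2), (S3) and \eqref{eq:hom}, taking preimages under $(t,k)\mapsto(\pi(t),k)$ turns the diamond of this model into the derivative of $X_B$. The same holds for $X_{B^\flat}$. Such maps preserve the formulas of $\cL_\mu$, by the usual induction on approximants \cite[Sec.~V]{BBF}. Hence $x_B$ and $x_{B^\flat}$ satisfy the same formulas of $\cL_\mu$.

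Let $\f\in\cL_\mu$. By Theorem~\ref{thm:bind} it is equivalent to some $\psi\in\cS_{oi}$. Write $\psi^*=\theta(\bar\alpha)$ with $\alpha_j\in\cF_1$. By bisimulation, the truth of $\alpha_j$ in a flattened label depends only on the truth values of its $\cF_0$-components at the root, and on the set of such patterns of values at the successors. So there is $\alpha_j^\flat\in\cF_1$, without fixed points, that holds in a label iff $\alpha_j$ holds in its flattening. By the Truth Lemma,
\[
B\models\theta(\bar\alpha)\iff B^\flat\models\theta(\bar\alpha)\iff B\models\theta(\bar\alpha^\flat).
\]
By Lemma~\ref{lem:layer}, $\f$ is therefore equivalent to $\theta(\bar\alpha^\flat)$ on spaces. This formula has fixed points in the outer layer only, so it is equivalent to a formula of $\cS_o$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:int}]
The three logics have the stated properties by Proposition~\ref{prop:tangled}, Lemma~\ref{lem:flat} and Theorem~\ref{thm:bind}. They are least by Propositions~\ref{prop:binder}, \ref{prop:outer} and~\ref{prop:fix}.

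For strictness, note that no modal formula without variables expresses ``some successor is reflexive'' on finite transitive frames. Indeed, a formula of modal depth $n$ cannot distinguish the root of an irreflexive chain with more than $n$ points from a reflexive point placed below that chain.

Fix a singleton $0$-model, and use it for all innermost labels. Consider first the $2$-models whose inner frames are single irreflexive points. There $\To\{\top\}$ holds at $x_B$ iff $w_0$ has a reflexive successor, whereas $\f^*$ reduces to a modal formula without variables for every $\f\in\cS_\Diamond$. So $\To\{\top\}$ is not definable in $\cS_\Diamond$.

Next consider the $2$-models whose outer frame is a single irreflexive point. There $\Ti\{\top\}$ expresses the same property of the inner frame, whereas $\f^*$ reduces to a modal formula about that frame for every $\f\in\cS_o$. So $\Ti\{\top\}$ is not definable in $\cS_o$.
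\end{proof}

\section{Conclusion and comparison with other work}\label{sec:concl}

We have determined the least local extensions of derivative logic that have interpolation, over all spaces and over $T_0$ spaces. Completeness and decidability survive the repair. The finite topological model property, which $\cL_\mu$ has over all spaces \cite{BBF}, survives no local repair (Corollary~\ref{cor:fail}). Finite layered models take its place.

\medskip

Karpenko and Maksimova \cite{KM} showed that $\sf wK4$ lacks interpolation. Kurucz, Wolter and Zakharyaschev \cite{KWZ} keep the language fixed, and show that the existence of an interpolant for a given implication is decidable. We follow instead the programme of ten Cate \cite{tC}, which looks for the least extension of the language. His result on the difference modality concerns a language that also has an arbitrary accessibility relation. In our setting the derivative is the only modality, and the extension stays decidable.

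Mundhenk, Schneider, Schwentick and Weber \cite{MSSW} proved that the binder without fixed points is decidable over transitive frames. There a named point can be revisited only from within its own cluster. In a topological space it can also be revisited from strictly inside its closure, and the inner derivative measures exactly this. Hybrid languages over spaces were studied by ten Cate, Gabelaia and Sustretov \cite{tCGS} from the point of view of expressivity and definability. Our binder languages have neither satisfaction operators nor a universal modality.

On the side of fixed points, Dawar and Otto \cite{DO} reduced the $\mu$-calculus to tangles over finite transitive frames. Goldblatt and Hodkinson \cite{GH} developed the topological theory of tangles. Fern\'andez-Duque and Papafilippou \cite{FP} showed that a tangle proposed by Gougeon is expressively complete for $\cL_\mu$ over all spaces. Theorem~\ref{thm:bind} gives such a collapse for a strictly stronger language, and derives it from interpolation.

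The sets $V_w$ resemble the clusters with at most one irreflexive point that are used for $T_0$ spaces in \cite{BEG}; here they carry a second relation. The Layering Lemma is an argument of the kind familiar from temporalized logics and fusions \cite{FG,Wol}. The authors of \cite{BBF} observed that their decidability theorem for non-$T_D$ spaces did not follow from known results about the standard $\mu$-calculus. Once the derivative is split, a reduction to the transitive case does become available: the only completeness theorem we used is the one for $\mK$.

\medskip

Several questions remain. Our elimination procedure gives no complexity bound, and we do not know the complexity of $\cS_\mu$ or of $\cL^\bind_\mu$. Also, the lower bounds of Section~\ref{sec:lower} hold over every class of spaces, while our upper bounds cover only two classes. The natural next cases are sober spaces, spectral spaces and Scott domains.

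\end{document}
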